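\documentclass[10pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title[A Self-Damped Wave Equation]{A Self-Damped Wave Equation for Optimal Polynomial Gossip and Conjugate Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On infinite lattices, an accelerated gossip algorithm with prescribed coefficients is known to scale to the Euler--Poisson--Darboux (EPD) equation. We study the \emph{best} polynomial gossip algorithm on a large \emph{finite} network. This iteration is nonlinear in the data and, up to a change of norm, it is the conjugate gradient method. We prove that its trajectory converges to a solution of a wave equation, in divergence form, whose damping is $-E''/E'$, where $E(t)$ is the squared norm of the solution itself. The main assumption is that the spectral measures of the data converge to a limit comparable to a power law at high frequencies. This covers Gaussian data for many discretizations of operators with a two-term Weyl law in dimension $d\geq2$. For such data and operators, we then consider finite differences on smooth domains, with a variable coefficient and with weights randomly perturbed by an arbitrarily high power of the mesh size. In this case we also identify the time scale, and thus the exact asymptotic number of iterations at fixed accuracy. The EPD equation reappears as the initial phase of the limit for a point mass on a torus.
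\end{abstract}

\maketitle

\section{Introduction}

Gossip algorithms allow the nodes of a network to compute the average of their values by exchanging messages with their neighbors \citep{boyd2006}. The simplest one multiplies the vector of values repeatedly by a symmetric stochastic matrix $W$. It is slow on networks of low dimension, and it is accelerated by replacing $W^n$ with a better polynomial of degree $n$ in $W$.

\citet{berthier2022} explained this acceleration through a partial differential equation. They proved that on $\Z^d$, the Jacobi polynomial iteration of \citet{berthier2020} scales to the Euler--Poisson--Darboux (EPD) equation, which in isotropic coordinates reads
\begin{equation}\label{eq:epd}
\partial_{tt}u+\frac{d+1}{t}\,\partial_tu=\Delta u\,.
\end{equation}
This particular damping spreads a point mass uniformly over a ball of radius $t$.

On a finite network, this describes only the beginning of the computation. The wave soon meets the boundary, or meets itself, and the damping $(d+1)/t$ has no reason to remain a good one. The natural object is then the \emph{optimal} polynomial iteration, which has the smallest error at each step. \citet{berthier2020} call it the parameter-free iteration and use it as a benchmark. Their simulations show that it first follows the Jacobi iteration and later outperforms it. In numerical linear algebra it is the minimal residual method, and after a change of norm it is the conjugate gradient (CG) method of \citet{hestenes1952}. Its coefficients depend nonlinearly on the data and have no closed form. We ask which equation it follows.

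\head{Contributions.} For a discretization of the operator $-\nabla\cdot(a\nabla)$, the answer is the \emph{self-damped wave equation}
\begin{equation}\label{eq:main}
\partial_{tt}u-\frac{E''(t)}{E'(t)}\,\partial_tu=\nabla\cdot(a\nabla u)\,,\qquad E(t)=\int u(t,y)^2\,\diff y\,.
\end{equation}
We always understand it in the divergence form $\partial_t(\partial_tu/E')=\nabla\cdot(a\nabla u)/E'$, one eigenmode at a time. In the limit, all the adaptivity of the algorithm is thus carried by one scalar function, which is its own error curve. When $E'(t)$ is proportional to $t^{-d-1}$, Equation~\eqref{eq:main} has the damping of~\eqref{eq:epd}. Our results, all in exact arithmetic, are as follows.

First, assume that the spectral measures of the data converge, with a uniform gap and a uniform polynomial bound, to a measure comparable to a power law at high frequencies. Then the trajectory of the iteration, indexed by its error, converges to a solution of~\eqref{eq:main} (Theorems~\ref{thm:path} and~\ref{thm:pde}). No translation invariance is needed, and the limit does not depend on the discretization. For Gaussian data and an operator with a two-term Weyl law in dimension $d\geq2$, this applies to finite differences, to Galerkin methods and to disordered grids.

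Second, we relate the time $t$ to the number of iterations. If the discrete operator has norm at most $4b^2$, time $t$ is reached within $(1+o(1))bt$ iterations. This count is exact when the discrete spectrum has no large holes. In that case, at most steps, the step size is close to $1/b^2$ and the momentum is close to $1$ (Theorem~\ref{thm:clock}).

Third, we verify the absence of holes for problems whose spectrum is not explicit. Consider finite differences with mesh $1/N$ on a smooth domain, with a smooth coefficient $a$, a two-term Weyl law and Gaussian data. Perturb the weights at random by $N^{-\kappa}$, where $\kappa\geq1$ is as large as we like. Then the iterate of index $\lfloor\sqrt{d\max a}\,Nt\rfloor$ converges in law to $u(t)$, and
\[
\frac1N\min\{n:\|x_n\|^2\leq\varepsilon\}\ \xrightarrow[N\to\infty]{\text{law}}\ \sqrt{d\max a}\ \inf\{t>0:E(t)\leq\varepsilon\}
\]
for every $\varepsilon>0$ (Theorem~\ref{thm:domain}). The classical analysis through the condition number gives only an upper bound on this count.

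\head{Structure of the paper.} Section~\ref{sec:setting} defines the iteration and its limit. Section~\ref{sec:heuristic} derives~\eqref{eq:main} informally, compares it with the EPD equation, and discusses earlier work and open problems. Section~\ref{sec:rigorous} states the theorems. They are proved in the appendices.

\head{Notation.} The \emph{type} of an entire function $F$ is $\limsup_{|z|\to\infty}|z|^{-1}\log^+|F(z)|\in[0,\infty]$. We write $\langle\cdot,\cdot\rangle_\sigma$ and $\|\cdot\|_\sigma$ for the inner product and the norm of $L^2(\sigma)$. The letter $s$ denotes a frequency and $\lambda=s^2$ the corresponding eigenvalue. Constants $c,C>0$ may change from line to line.

\section{Setting}\label{sec:setting}

\noindent\textbf{Optimal polynomial iterations.} For each $N$, let $A_N$ be a symmetric positive semidefinite operator on a Euclidean space, and let $x_{N,0}$ be orthogonal to its kernel. The optimal iteration is $x_{N,n}=P_{N,n}(A_N)x_{N,0}$, where $P_{N,n}$ minimizes $\|P(A_N)x_{N,0}\|$ among polynomials of degree at most $n$ with $P(0)=1$. Its error is $E_{N,n}=\|x_{N,n}\|^2$. The iteration stops if the error vanishes. We often drop the index $N$.

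In gossip, $A_N$ is a multiple of $I-W$ and $x_n$ is the deviation from the average. For a linear system $A_Nz=f$ with CG iterates $z_n$, the vectors $x_n=A_N^{1/2}(z-z_n)$ form an optimal iteration, and $E_n$ is the squared energy norm of the error. In both cases, the iterates satisfy a recursion
\begin{equation}\label{eq:recursion}
x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\eta_nA_Nx_n\,,\qquad \beta_n=\frac{m_n}{m_{n-1}}\,,\quad\eta_n=\frac{m_n}{D_n}\,,
\end{equation}
where $m_n=E_n-E_{n+1}$ and $D_n=\langle x_n,A_Nx_n\rangle$; see Lemma~\ref{lem:op}.

\head{Spectral measures.} Let $\sigma_N$ be the spectral measure of $A_N^{1/2}$ at $x_{N,0}$, so that
\[
\|P(A_N)x_{N,0}\|^2=\int P(s^2)^2\,\diff\sigma_N(s)\,.
\]
Fix $s_*>0$. We say that a measure $\sigma$ on $[s_*,\infty)$ is \emph{regular}, with exponent $\gamma\in\R$, if
\[
\sup_{s\geq s_*}s^{-\gamma}\sigma([s,s+1])<\infty\qquad\text{and}\qquad\liminf_{s\to\infty}s^{-\gamma}\sigma([s,s+\delta])>0\quad\text{for all }\delta>0\,.
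\]
A regular measure may be purely atomic, and it may have infinite mass.

\begin{assumption}\label{as:conv}
The measures $\sigma_N$ are supported in $[s_*,\infty)$, they converge vaguely to a regular measure $\sigma$, and $\sup_N\int s^{-q}\diff\sigma_N<\infty$ for some $q>0$.
\end{assumption}

\head{The limiting problem.} For $t>0$, let $\cH_t$ be the space of even entire functions of type at most $t$ that are real on $\R$ and belong to $L^2(\sigma)$. These functions play the role of polynomials of bounded degree. Define
\begin{equation}\label{eq:extremal}
E(t)=\min\left\{\|F\|_\sigma^2\ :\ F\in\cH_t,\ F(0)=1\right\}.
\end{equation}
By Lemma~\ref{lem:E}, there is a unique minimizer $F_t$, and $E$ decreases strictly to $0$. When $\sigma$ comes from an operator $\mathcal A$ and a datum $u_0$, possibly a distribution, we put $u(t)=F_t(\mathcal A^{1/2})u_0$. Then $E(t)=\|u(t)\|^2$.

\head{Goal.} We want to show that $P_{N,n}(s^2)$ approaches $F_t(s)$, to find the equation satisfied by $F_t$, and to compute the asymptotics of
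\[
n_N(t)=\min\{n:E_{N,n}\leq E(t)\}\,.
\]

\section{Heuristic Derivations and Discussions}\label{sec:heuristic}

\subsection{Scaling limit of the optimal iteration}

This subsection is informal and is not used in the proofs. Dividing~\eqref{eq:recursion} by $m_n$ gives
\[
\frac{x_{n+1}-x_n}{m_n}-\frac{x_n-x_{n-1}}{m_{n-1}}=-\frac{A_Nx_n}{D_n}\,.
\]
Suppose that the spectrum of $A_N$ fills $[0,4b^2]$, with $b$ large. One may guess that the step size $\eta_n$ is close to $1/b^2$, as it is for Chebyshev polynomials. Put $t=n/b$. Then $m_n\approx-E'(t)/b$ and $D_n\approx-bE'(t)$, and the recursion becomes
\[
\partial_t\left(\frac{\partial_tu}{E'}\right)=-\frac{\mathcal Au}{E'}\,.
\]
This is~\eqref{eq:main}. The argument hides two difficulties. The limiting error curve might have jumps or a singular part. Moreover, the guess on the step size concerns all frequencies up to $2b$, whereas the limit $\sigma$ only records bounded ones.

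\subsection{Relation to the Euler--Poisson--Darboux equation}\label{sec:epd}

The following example can be solved exactly. Let $d\geq2$, let $A_N$ be $N^2$ times the graph Laplacian of $(\Z/N\Z)^d$, and use the norm $\|x\|^2=N^{-d}\sum_vx(v)^2$. Start from the centered point mass $N^d\mathbf 1_0-1$. Then $\sigma=\sum_{k\in\Z^d\setminus\{0\}}\delta_{2\pi|k|}$. The ball of radius $s$ contains $|B(0,1)|s^d+o(s^{d-1})$ lattice points, so Assumption~\ref{as:conv} holds with $\gamma=d-1$.

Let $F\in\cH_t$ with $F(0)=1$. By Lemma~\ref{lem:sampling} and the Paley--Wiener theorem, $F(|\xi|)$ is the Fourier transform of a function $f\in L^2(\R^d)$ of integral $1$ supported in $B(0,t)$. If $t\leq1/2$, this ball fits in the torus, and Parseval's identity gives $\|F\|_\sigma^2=\int f^2-1$. This is smallest when $f$ is uniform on the ball. Therefore
\[
E(t)=\frac1{|B(0,1)|\,t^d}-1\,,\qquad-\frac{E''(t)}{E'(t)}=\frac{d+1}t\,,\qquad 0<t<\frac12\,.
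\]
The optimal iteration thus selects the EPD damping until the ball touches itself. It cannot keep this damping forever, because $E$ decays faster than any power of $t$ (Lemma~\ref{lem:E}).

\subsection{Related work on conjugate gradients and vibrating strings}

Continuous limits are well understood for methods with prescribed coefficients \citep{su2016,berthier2022}. For CG, \citet{beckermann2001} obtain asymptotic bounds on the $n$-th root of the error when $n$ is proportional to the number of unknowns. In dimension $d\geq2$ this means $n\asymp N^d$, long after a fixed accuracy has been reached at $n\asymp N$. Exact counts are known for special one-dimensional problems \citep{naiman1997}, and limit theorems are known for sample covariance matrices \citep{paquette2023}. The finite speed at which CG moves information is studied experimentally by \citet{rude2026}. We know of no earlier limit equation for CG on elliptic problems.

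Our analysis is close to the theory of strings of Stieltjes and Krein, in which extremal problems such as~\eqref{eq:extremal} are classical \citep{dym1976}; see \citet{zimmerling2026} for a recent use of this theory in the Lanczos method. A string, or a chain of de Branges spaces, depends continuously on its spectral measure \citep{kasahara1975,kotani2013,eichinger2024}. Theorem~\ref{thm:path} is a result of this kind, for which we give a direct proof. One step in the proof of Theorem~\ref{thm:pde} is a form of Krein's formula for the type. The closest result to Theorem~\ref{thm:pde} is that of \citet{bessonov2018}, who proves the corresponding absolute continuity for sampling measures of Paley--Wiener spaces, the case $\gamma=0$. Gossip requires $\gamma=d-1$, and we use a different argument that works for all $\gamma$. These works on strings do not determine the number of iterations.

\subsection{Open problems: exact weights, strong disorder, irregular data}

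We do not know whether the random perturbation in Theorem~\ref{thm:domain} can be removed on a general domain. It serves only to prevent the eigenvalues from gathering in extremely tight clusters. Without it, or with disorder of order one, we obtain the limiting trajectory but only the upper bound on the number of iterations. We do not treat data whose spectral measure is not regular, nor floating-point arithmetic. Finally, our solution of~\eqref{eq:main} is selected by~\eqref{eq:extremal}; we do not study uniqueness for the Cauchy problem.

\section{Rigorous convergence results}\label{sec:rigorous}

\subsection{The optimal iteration and the self-damped wave equation}

\begin{thm}[Convergence of the Trajectory]\label{thm:path}
Under Assumption~\ref{as:conv}, $E_{N,n_N(t)}\to E(t)$ for every $t>0$. Moreover, for any indices $k_N$ such that $E_{N,k_N}\to E(t)$,
\[
P_{N,k_N}(s^2)\xrightarrow[N\to\infty]{}F_t(s)\qquad\text{locally uniformly in }s\in\C\,.
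\]
\end{thm}

Since $E(t)=\|F_t\|_\sigma^2$, no part of the error escapes to high frequencies in this limit.

\begin{thm}[Limit Equation]\label{thm:pde}
Let $\sigma$ be regular with exponent $\gamma$. Then $E$ is locally absolutely continuous on $(0,\infty)$, $E'<0$ almost everywhere, and $1/E'$ is locally integrable. For every $s\in\C$, the functions $t\mapsto F_t(s)$ and $t\mapsto\partial_tF_t(s)/E'(t)$ are locally absolutely continuous, the latter after a change on a null set, and
\[
\partial_t\left(\frac{\partial_tF_t(s)}{E'(t)}\right)=-s^2\,\frac{F_t(s)}{E'(t)}\qquad\text{for almost every }t>0\,.
\]
As $t\to0$, $F_t$ converges locally uniformly to a polynomial, which equals $1$ if $\gamma\geq-5$.
\end{thm}

We now give a criterion for Assumption~\ref{as:conv}. Let $\lambda_{N,1}\leq\lambda_{N,2}\leq\cdots$ be the positive eigenvalues of $A_N$, with orthonormal eigenvectors $\varphi_{N,j}$. \emph{Gaussian data of order} $\alpha\in\R$ are
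\begin{equation}\label{eq:data}
x_{N,0}=\sum_j\lambda_{N,j}^{-\alpha/2}g_j\,\varphi_{N,j}\,,
\end{equation}
where the $g_j$ are independent standard Gaussian variables, independent of the operators. Using the same $g_j$ for all $N$ is only a choice of coupling. Gossip with independent Gaussian values corresponds to $\alpha=0$, and CG started from zero with a white noise right-hand side to $\alpha=1$. We say that a nondecreasing sequence of positive numbers $\lambda_j$ satisfies a \emph{two-term Weyl law} if, for some $c_0>0$ and $c_1\in\R$,
\begin{equation}\label{eq:weyl}
\#\{j:\lambda_j\leq s^2\}=c_0s^d+c_1s^{d-1}+o(s^{d-1})\,,\qquad s\to\infty\,.
\end{equation}

\begin{proposition}\label{prop:gauss}
Assume that $\lambda_{N,j}\to\lambda_j$ for each $j$, that $\lambda_{N,j}\geq cj^c$ for some $c>0$, and that~\eqref{eq:weyl} holds with $d\geq2$. Then the data~\eqref{eq:data} almost surely satisfy Assumption~\ref{as:conv}, with
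\[
\sigma=\sum_j\lambda_j^{-\alpha}g_j^2\,\delta_{\sqrt{\lambda_j}}\,,\qquad\gamma=d-1-2\alpha\,.
\]
\end{proposition}

On a smooth domain, \eqref{eq:weyl} holds when periodic billiard trajectories have measure zero \citep{ivrii1980,safarov1997}. For the Laplacian, this includes convex analytic domains \citep{safarov1997} and generic smooth domains \citep{petkov1988}. It also holds on a cube. The hypotheses on $\lambda_{N,j}$ hold for convergent Galerkin approximations of a Dirichlet problem, by the min--max principle. They also hold for the Dirichlet problem in a cube with i.i.d.\ conductances bounded above and below, by homogenization \citep{flegel2019}.

\subsection{The time scale}

Let $b_N$ satisfy $\|A_N\|\leq4b_N^2$. We call \emph{angle} of a frequency $s\in[0,2b_N]$ the number $\theta\in[0,\pi b_N]$ such that $s=2b_N\sin(\theta/2b_N)$. The norm alone cannot determine the number of iterations, since an isolated large eigenvalue costs at most one more step. The next assumption says that the spectrum fills the whole interval, in a weak sense.

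\begin{assumption}\label{as:holes}
For every integer $K\geq1$, there is $p>0$ such that the following holds for all large $N$. Each $\theta\in[0,\pi b_N]$ lies in an interval of integer length $R\in[1,p(1+\theta)^{9/10}]$ that contains the angles of $KR$ atoms of $\sigma_N$. The masses of these atoms, and the distances between their angles, are at least $(2+\theta)^{-p}$.
\end{assumption}

\begin{thm}[Time Scale]\label{thm:clock}
Under Assumption~\ref{as:conv}, $\limsup_Nn_N(t)/b_N\leq t$ for all $t>0$. If Assumption~\ref{as:holes} also holds, then for all $t>0$:
\begin{enumerate}
\item $n_N(t)/b_N\to t$;
\item if $k_N/b_N\to t$, then $E_{N,k_N}\to E(t)$ and $P_{N,k_N}(s^2)\to F_t(s)$ locally uniformly;
\item for every $\varepsilon>0$, all but $o(b_N)$ of the indices $n\leq tb_N$ satisfy $|b_N^2\eta_n-1|+|\beta_n-1|\leq\varepsilon$.
\end{enumerate}
\end{thm}

With $W=I-A_N/(2b_N^2)$, the last statement says that most steps have coefficients close to those of $x_{n+1}=2Wx_n-x_{n-1}$. These are the limiting values that \citet{berthier2022} impose by design.

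\subsection{Application: sharp iteration counts on smooth domains}

Let $d\geq2$, let $\Omega\subset\R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $a\in C^\infty(\R^d)$ be positive. Consider $\mathcal A=-\nabla\cdot(a\nabla)$ on $\Omega$ with Neumann or Dirichlet conditions. Let $\lambda_j$ be its positive eigenvalues and $\varphi_j$ orthonormal eigenfunctions.

The \emph{cell} of $v\in N^{-1}\Z^d$ is the cube of side $1/N$ centered at $v$. Let $V_N$ be the set of points whose cell meets $\Omega$. We view a vector on $V_N$ as a function in $L^2(\R^d)$ that is constant on these cells and zero elsewhere. The edges are the pairs of nearest neighbors with both ends in $V_N$ (Neumann), or with at least one end in $V_N$ (Dirichlet). Fix $\kappa\geq1$ and define $A_N$ by
\begin{equation}\label{eq:fd}
\langle x,A_Nx\rangle=N^{2-d}\sum_{e=\{v,w\}}a_e\,(x(v)-x(w))^2\,,\qquad a_e=a\left(\frac{v+w}2\right)+N^{-\kappa}U_e\,,
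\end{equation}
where the $U_e$ are independent and uniform on $[0,1]$. We take $b_N=N\sqrt{d\max_ea_e}$. In the Neumann case, $I-A_N/(2b_N^2)$ is a gossip matrix.

\begin{thm}[Smooth Domains]\label{thm:domain}
Assume that $\mathcal A$ satisfies~\eqref{eq:weyl}. Run the optimal iteration for~\eqref{eq:fd} from Gaussian data of order $\alpha$. Let $E$ and $F_t$ be associated with the random measure $\sigma$ of Proposition~\ref{prop:gauss}, and put
\[
u(t)=\sum_jF_t\big(\sqrt{\lambda_j}\big)\,\lambda_j^{-\alpha/2}g_j\,\varphi_j\,,\qquad\bar b=\Big(d\max_{\overline\Omega}a\Big)^{1/2}.
\]
Almost surely, $u$ solves~\eqref{eq:main} in the sense of Theorem~\ref{thm:pde}, and Assumptions~\ref{as:conv} and~\ref{as:holes} hold. For every $t>0$ and $\varepsilon>0$, we have the convergences in law
\[
x_{N,\lfloor\bar bNt\rfloor}\longrightarrow u(t)\ \text{ in }L^2(\R^d)\,,\qquad\frac{\min\{n:E_{N,n}\leq\varepsilon\}}N\longrightarrow\bar b\,\inf\{t>0:E(t)\leq\varepsilon\}\,.
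\]
\end{thm}

For gossip from independent standard Gaussian values $\xi(v)$ with mean $\bar\xi$, we take $x_{N,0}=N^{d/2}(\xi-\bar\xi)$. Then $E_{N,n}$ is the sum over all nodes of the squared distances to $\bar\xi$ after $n$ rounds.

\appendix

\section{Entire functions and optimal polynomials}

Besides the Paley--Wiener and Phragm\'en--Lindel\"of theorems, we use two classical results; see also \citet[Chapters 7 and 10]{boas1954}.

\begin{proposition}\label{prop:classical}
\begin{enumerate}
\item \citep{duffin1945} Let $(s_k)_{k\in\Z}$ be a uniformly separated real sequence with $\sup_k|s_k-k\delta|<\infty$. An entire function of type less than $\pi/\delta$ that is bounded on this sequence is bounded on $\R$.
\item \citep{ahlfors1949} Let $L\not\equiv0$ be bounded and holomorphic on $\{\Re y>1\}$. There is $\tau_0\in[0,\infty)$ such that $|L(y)|\leq Ce^{-\tau_0\Re y}$, and such that $y^{-1}\log|L(y)|\to-\tau_0$ as $y\to+\infty$ outside a set of finite measure for $\diff y/y$.
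\end{enumerate}
\end{proposition}

We fix an even real Schwartz function $\psi$ with $\psi(0)=1$ and $|\psi|\leq1$, whose Fourier transform is supported in $[-1,1]$. We write $|F|_\gamma^2=\int_\R|F(s)|^2(1+|s|)^\gamma\diff s$.

\begin{lem}\label{lem:sampling}
Let $\sigma$ be regular with exponent $\gamma$, and let $F$ be even, entire and of type at most $T<\infty$. If $F\in L^2(\sigma)$, then $F$ has polynomial growth on $\R$. If $F$ has polynomial growth on $\R$, then
\[
c|F|_\gamma\leq\|F\|_\sigma\leq C|F|_\gamma\,,\qquad|F'|_\gamma\leq C|F|_\gamma\,,\qquad|F(z)|\leq C(1+|z|)^{|\gamma|/2}e^{T|\Im z|}|F|_\gamma\,,
\]
where the constants depend only on $\sigma$ and $T$.
\end{lem}

\begin{proof}
Let $F\in L^2(\sigma)$ and $\delta T<\pi$. For large $k$, regularity gives a point $s_k\in[k\delta,(k+\frac12)\delta]$ with $|F(s_k)|^2\leq Ck^{-\gamma}$. Add the points $-s_k$ and finitely many others. Proposition~\ref{prop:classical}(1) applies to $(F-Q)/s^m$, where $m$ is large and $Q$ is the Taylor polynomial of $F$ of order $m-1$. This proves the first claim.

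If $F$ has polynomial growth, its Fourier transform is supported in $[-T,T]$. Thus $F=F*\phi$ for a Schwartz function $\phi$ depending only on $T$, and
\[
\sup_{|r-s|\leq1}\big(|F(r)|+|F'(r)|\big)\leq(|F|*\Phi)(s)
\]
with $\Phi$ rapidly decreasing. Convolution with $\Phi$ is bounded for $|\cdot|_\gamma$. This gives the upper bounds on $\|F\|_\sigma$ and $|F'|_\gamma$, and the pointwise bound on $\R$. The latter extends to $\C$ by the Phragm\'en--Lindel\"of theorem.

For the lower bound, assume first that $|F|_\gamma<\infty$. On an interval $J$ of length $\delta\leq1$,
\[
\int_J|F|^2\leq2\delta\min_J|F|^2+2\delta^2\int_J|F'|^2\,.
\]
Far from the origin, the minimum is at most $\sigma(J)^{-1}\int_J|F|^2\diff\sigma$. Summing over $J$ with the weight $(1+|s|)^\gamma$ gives
\[
|F|_\gamma^2\leq C_\delta\|F\|_\sigma^2+C\delta^2|F|_\gamma^2+C_\delta\int_0^{C_\delta}|F|^2\,.
\]
We absorb the middle term by taking $\delta$ small. If the lower bound failed, there would be a sequence with $|F_k|_\gamma=1$ and $\|F_k\|_\sigma\to0$. A subsequence would converge locally uniformly to a nonzero function of type at most $T$ vanishing on the support of $\sigma$. This contradicts Jensen's formula, since that support has infinite density. Finally, if $|F|_\gamma$ is not known to be finite, apply the bound with $T+1$ to $F(s)\psi(\varepsilon s)$ and let $\varepsilon\to0$.
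\end{proof}

\begin{lem}\label{lem:E}
Let $\sigma$ be regular. Problem~\eqref{eq:extremal} has a unique minimizer $F_t$, and
\begin{equation}\label{eq:repro}
\langle F_t,G\rangle_\sigma=E(t)\,G(0)\qquad\text{for all }G\in\cH_t\,.
\end{equation}
The function $E$ is positive, strictly decreasing, and $O(t^{-k})$ at infinity for every $k$. The type of $F_t$ is exactly $t$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sampling}, $\cH_t$ is a Hilbert space on which point evaluations are continuous. This gives $F_t$, \eqref{eq:repro} and $E(t)>0$. The competitor $\psi(ts)$ gives the decay. For $t'>t$, the function $F_t(s)\cos((t'-t)s)$ belongs to $\cH_{t'}$. Its norm is strictly smaller than that of $F_t$, because $F_t(s)\sin^2((t'-t)s)$ cannot vanish $\sigma$-almost everywhere. Hence $E$ is strictly decreasing, which forces $F_t$ to have type $t$.
\end{proof}

The next lemma collects standard facts. Dividing by the first root, as in~\eqref{eq:firstroot}, is a device from the regularization theory of CG, where it is credited to Nemirovskii \citep{hanke1995}.

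\begin{lem}\label{lem:op}
Let $n\geq1$ with $E_{n-1}>0$. Then $P_n$ has $n$ simple roots, all in $[s_*^2,\infty)$. If $z$ is the smallest one,
\begin{equation}\label{eq:firstroot}
E_n=\int\frac{P_n(\lambda)^2}{1-\lambda/z}\,\diff\sigma_N\leq\int e^{-|P_n'(0)|\lambda}\,\diff\sigma_N\,.
\end{equation}
If $E_n>0$, put $G_n=\sum_{k=0}^nP_k/D_k$ and $\ell_n=G_n(0)$. Then $\widetilde P_n=G_n/\ell_n$ is the optimal polynomial for the measure $s^2\sigma_N$, its error is $1/\ell_n$, and
\begin{equation}\label{eq:string}
P_{n+1}-P_n=-m_n\lambda\,G_n\,,\qquad G_n-G_{n-1}=P_n/D_n\,.
\end{equation}
Finally, for $Q=P_{n-1}$ or $Q=\widetilde P_n$, and for all real $y$,
\begin{equation}\label{eq:interlace}
Q(-y^2)\leq P_n(-y^2)\leq(1+y^2/s_*^2)\,Q(-y^2)\,.
\end{equation}
\end{lem}

\begin{proof}
Optimality means that $\int P_nQ\,\diff\sigma_N=E_nQ(0)$ whenever $\deg Q\leq n$. Hence the $P_n$ are the orthogonal polynomials of $\lambda\,\diff\sigma_N$, with squared norms $D_n$, which locates their roots. Taking $Q=P_n/(1-\lambda/z)$ gives the equality in~\eqref{eq:firstroot}. The integrand is nonpositive for $\lambda\geq z$, and it is at most $P_n(\lambda)\leq e^{-|P_n'(0)|\lambda}$ for $\lambda<z$.

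By orthogonality, $\int G_nQ\lambda\,\diff\sigma_N=Q(0)$ whenever $\deg Q\leq n$. This identifies $\widetilde P_n$ and its error. The polynomial $(P_n-P_{n+1})/(m_n\lambda)$ has the same reproducing property, so it equals $G_n$. This gives~\eqref{eq:string}, and hence~\eqref{eq:recursion}.

The roots $z_j$ of $P_n$ interlace with those of $P_{n-1}$ and with those of $P_{n+1}-P_n$ \citep[Section~3.3]{szego1939}. In both cases, the $j$-th root of $Q$ lies between $z_j$ and $z_{j+1}$, where $z_{n+1}=\infty$. Comparing the factors of the two polynomials gives~\eqref{eq:interlace}.
\end{proof}

As the roots are positive, $P_n(-y^2)$ is nondecreasing in $y\geq0$, and
\begin{equation}\label{eq:normal}
|P_n(s^2)|\leq P_n(-|s|^2)\leq e^{|P_n'(0)||s|^2}\,,\qquad s\in\C\,.
\end{equation}

\section{Proof of Theorem~\ref{thm:path}}\label{ap:path}

Here $\sigma_N$ can be any compactly supported finite measures that satisfy Assumption~\ref{as:conv}. The main step is to show that a limit of optimal polynomials is identified by its type. We set $E(\infty)=0$.

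\begin{lem}\label{lem:limit}
Suppose that $P_{N,k_N}(s^2)\to F(s)$ locally uniformly, and that $F$ has type $\tau\in(0,\infty]$. Then $E_{N,k_N}\to E(\tau)$. If $\tau<\infty$, then $F=F_\tau$.
\end{lem}

\begin{proof}
Write $P=P_{N,k_N}$. By~\eqref{eq:normal}, $\tau=\limsup_{y\to\infty}y^{-1}\log F(iy)$, and $|P'(0)|$ stays away from $0$. By~\eqref{eq:firstroot}, the errors $E_{N,k_N}$ are therefore bounded, and so $F\in L^2(\sigma)$. Let $\nu$ be the signed measure $s^2F\,\diff\sigma$.

\head{Decay of a Cauchy transform.} For $\Re\zeta\geq0$, orthogonality to $(P(\lambda)-P(-\zeta))/(\lambda+\zeta)$ gives
\[
\left|\int\frac{\lambda P(\lambda)}{\lambda+\zeta}\,\diff\sigma_N\right|=\frac1{|P(-\zeta)|}\left|\int\frac{\lambda P(\lambda)^2}{\lambda+\zeta}\,\diff\sigma_N\right|\leq\frac C{P(-\Re\zeta)}\,.
\]
Fix an integer $k\geq q+3$ and let $y\geq1$. Apply Cauchy's estimate for the $k$-th derivative on the disk $|\zeta-y^2|\leq1$, and use $P(-y^2)\leq P(-1)P(1-y^2)$. We may let $N\to\infty$, because the tails of the differentiated integrals are uniformly small by the Cauchy--Schwarz inequality. We obtain
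\begin{equation}\label{eq:cauchy}
\left|\int\frac{\diff\nu(s)}{(s^2+y^2)^{k+1}}\right|\leq\frac C{F(iy)}\,,\qquad y\geq1\,.
\end{equation}

\head{A gap in the Fourier transform of $\nu$.} Put
\[
\omega_t(s)=\int_0^t(t^2-r^2)^{k-1}\cos(rs)\,\diff r\,,\qquad U(t)=\int\omega_t\,\diff\nu\,.
\]
Integration by parts gives $|\omega_t(s)|\leq Ct^{k-1}s^{-k}$, so $U$ is continuous and has polynomial growth. By induction on $k$, the Laplace transform of $t\mapsto t\omega_t(s)$ is a positive multiple of $y(s^2+y^2)^{-k-1}$. By~\eqref{eq:cauchy}, the Laplace transform $L$ of $tU(t)$ thus satisfies $|L(y)|\leq Cy/F(iy)$ for $y\geq1$.

If $L\equiv0$, then $U\equiv0$. Otherwise, let $\tau_0$ be given by Proposition~\ref{prop:classical}(2). Then $U=0$ on $[0,\tau_0]$ by the Paley--Wiener theorem. For every $\varepsilon>0$ and all large $y$, the interval $[y,(1+\varepsilon)y]$ is not contained in the exceptional set. Since $F(iy)$ is nondecreasing, we get $\tau\leq\tau_0$. In both cases, $U=0$ on $[0,\tau)$.

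Let $f\in C_c^\infty(-\tau,\tau)$ be even. Taylor's formula in the variable $r^2$ gives, for $r\geq0$,
\[
f(r)=\int_r^\tau(t^2-r^2)^{k-1}g(t)\,\diff t\,,
\]
where $g$ is a multiple of $t(t^{-1}\partial_t)^kf$, and so is bounded with compact support. The Fourier transform of $f$ is then $2\int_0^\tau g(t)\omega_t\,\diff t$. By Fubini's theorem,
\begin{equation}\label{eq:gap}
\int\widehat f\,\diff\nu=0\,.
\end{equation}

\head{Identification of $F$.} If $\tau=\infty$, then~\eqref{eq:gap} gives $\nu=0$, that is, $F=0$ $\sigma$-almost everywhere. If $\tau<\infty$, then $F\in\cH_\tau$. Let $G\in\cH_\tau$ with $G(0)=0$. For $1/2<\rho<1$, put
\[
G^\rho(s)=G(\rho s)\,\psi\big((1-\rho)\tau s/2\big)\,.
\]
By Lemma~\ref{lem:sampling}, $G^\rho/s^2$ is an even Schwartz function of type less than $\tau$. Thus $\langle F,G^\rho\rangle_\sigma=0$ by~\eqref{eq:gap}. As $\rho\to1$, $G^\rho$ converges pointwise to $G$, and it stays bounded in $L^2(\sigma)$ by the same lemma. It therefore converges weakly, and $\langle F,G\rangle_\sigma=0$. Since $F(0)=1$, this shows that $F=F_\tau$.

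\head{Convergence of the errors.} In both cases $F$ has a zero, because an even entire function of finite type without zeros is constant. By Hurwitz's theorem, the smallest root of $P$ converges to some $z<\infty$. In the first integral of~\eqref{eq:firstroot}, the contribution of $\{\lambda>\Lambda\}$ is $O(1/\Lambda)$, uniformly in large $N$. Hence
\[
E_{N,k_N}\longrightarrow\left\langle F,\frac F{1-s^2/z}\right\rangle_\sigma.
\]
This limit is $0$ if $\tau=\infty$, and it is $E(\tau)$ by~\eqref{eq:repro} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Fix $\varepsilon\in(0,E(0^+))$ and let $n$ be the first index with $E_{N,n}\leq\varepsilon$. As $\liminf_NE_{N,0}\geq\sigma(\R)\geq E(0^+)$, we have $n\geq1$ for large $N$. Since $E_{N,n-1}>\varepsilon$, inequality~\eqref{eq:firstroot} and Assumption~\ref{as:conv} show that $|P_{n-1}'(0)|$ is bounded. By~\eqref{eq:interlace} and~\eqref{eq:normal}, every subsequence has a further subsequence along which $P_{n-1}(s^2)$ and $P_n(s^2)$ converge locally uniformly. The two limits have the same type $\tau$.

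The limit $F$ of $P_n(s^2)$ satisfies $F(0)=1$ and $\|F\|_\sigma^2\leq\varepsilon<E(0^+)$, so $\tau>0$. Lemma~\ref{lem:limit} shows that $E_{N,n-1}$ and $E_{N,n}$ both tend to $E(\tau)$. Thus $E(\tau)=\varepsilon$. Taking $\varepsilon=E(t)$ proves the first claim. We have also shown that the decreasing function $E$ takes every value in $(0,E(0^+))$, so \emph{$E$ is continuous}.

If $E_{N,k_N}\to E(t)$, the same arguments show that the functions $P_{N,k_N}(s^2)$ form a normal family whose limits have positive type. By Lemma~\ref{lem:limit}, each limit has type $t$ and equals $F_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pde}}\label{ap:pde}

Take any sequence $\sigma_N$ satisfying Assumption~\ref{as:conv}, for instance the restrictions of $\sigma$ to $[s_*,N]$. The measure $\widetilde\sigma=s^2\sigma$ is regular with exponent $\gamma+2$, and the measures $s^2\sigma_N$ satisfy Assumption~\ref{as:conv} with this limit. Let $\widetilde E$ and $\widetilde F_t$ be associated with $\widetilde\sigma$, and put
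\[
\ell(t)=1/\widetilde E(t)\,,\qquad G_t=\ell(t)\widetilde F_t\,,\qquad\mu(t)=-E(t)\,.
\]
By Appendix~\ref{ap:path}, $\ell$ and $\mu$ are continuous and strictly increasing. We use the same letters for their Stieltjes measures. From~\eqref{eq:repro},
\begin{equation}\label{eq:gram}
\langle F_t,F_{t'}\rangle_\sigma=E(\max(t,t'))\,,\qquad\langle G_t,G_{t'}\rangle_{\widetilde\sigma}=\ell(\min(t,t'))\,.
\end{equation}
In particular, $F_t$ and $G_t$ are continuous in $t$, in norm and hence pointwise.

\head{Passing to the limit in the recursion.} Suppose that $E_{N,k_N}\to E(t)$. By~\eqref{eq:interlace} and Theorem~\ref{thm:path}, the functions $\widetilde P_{k_N}(s^2)$ form a normal family whose limits have type $t$. Lemma~\ref{lem:limit}, applied to $s^2\sigma_N$, gives
\begin{equation}\label{eq:ell}
\ell_{k_N}\to\ell(t)\,,\qquad G_{k_N}(s^2)\to G_t(s)\,.
\end{equation}
Attach to the index $n$ the time $E^{-1}(E_{N,n})$. Since $k_N$ was arbitrary, the convergences of $P_n$ and $G_n$ are uniform over the indices whose time lies in a compact subset of $(0,\infty)$. The measures that put masses $m_n$ and $1/D_n$ at these times converge to $\mu$ and $\ell$. Summing~\eqref{eq:string} therefore gives, for $0<t_1<t_2$ and $s\in\C$,
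\begin{equation}\label{eq:system}
F_{t_2}(s)-F_{t_1}(s)=-s^2\int_{t_1}^{t_2}G_t(s)\,\diff\mu(t)\,,\qquad G_{t_2}(s)-G_{t_1}(s)=\int_{t_1}^{t_2}F_t(s)\,\diff\ell(t)\,.
\end{equation}

\head{The wave speed is one.} We show that $\mu'\ell'=1$ almost everywhere, which is Krein's type formula in our situation. For $y>0$, let $f=F_t(iy)$ and $g=G_t(iy)$. These are positive continuous functions of $t$, with $\diff f=y^2g\,\diff\mu$ and $\diff g=f\,\diff\ell$. By~\eqref{eq:interlace} and Lemma~\ref{lem:E},
\[
\frac{\ell(t)}{1+y^2/s_*^2}\leq\frac gf\leq\ell(t)\,,\qquad\limsup_{y\to\infty}\frac{\log f}y=t\,.
\]
For every $r>0$, the chain rule gives the inequalities between measures
\[
\diff\log(f^2+r^2y^2g^2)\leq y\left(r^{-1}\diff\mu+r\,\diff\ell\right),\qquad\diff\log(fg)=y^2\frac gf\,\diff\mu+\frac fg\,\diff\ell\geq2y\sqrt{\mu'\ell'}\,\diff t\,.
\]
Integrate over a compact interval $I$, divide by $y$, and take upper limits as $y\to\infty$. The first inequality gives $2|I|\leq r^{-1}\mu(I)+r\ell(I)$ for all $r$. Thus $\mu(I)\ell(I)\geq|I|^2$, and $\mu'\ell'\geq1$ almost everywhere. The second gives $\int_I\sqrt{\mu'\ell'}\leq|I|$. This proves the claim.

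\head{There is no singular part.} Let $t_1<t_2<t_3<t_4$ lie in a fixed compact subset of $(0,\infty)$, with small common spacing $\delta$, and let $I_j=[t_j,t_{j+1}]$. Consider
\[
\Psi=\frac{G_{t_2}-G_{t_1}}{\ell(I_1)}-\frac{G_{t_4}-G_{t_3}}{\ell(I_3)}\,,\qquad H=F_{t_2}-F_{t_3}\,.
\]
Then $\Psi\in\cH_{t_4}$ and $\Psi(0)=0$. By~\eqref{eq:gram},
\[
\|\Psi\|_{\widetilde\sigma}^2=\frac1{\ell(I_1)}+\frac1{\ell(I_3)}\,,\qquad\|H\|_\sigma^2=\mu(I_2)\,.
\]
By~\eqref{eq:system}, $\Psi$ is an average of $F_t$ over $I_1$ minus an average of $F_t$ over $I_3$. Since $\langle F_t,H\rangle_\sigma$ equals $\mu(I_2)$ on $I_1$ and $0$ on $I_3$, we get $\langle\Psi,H\rangle_\sigma=\mu(I_2)$.

Now let $\rho=t_1/t_4$. The dilated function $\Psi(\rho\,\cdot)$ belongs to $\cH_{t_1}$ and vanishes at $0$, so it is orthogonal to $H$. The Cauchy--Schwarz inequality then gives $\mu(I_2)\leq\|\Psi-\Psi(\rho\,\cdot)\|_\sigma^2$. Write $\Psi(s)-\Psi(\rho s)=\int_\rho^1s\Psi'(rs)\,\diff r$. Lemma~\ref{lem:sampling}, used for $\sigma$ and then for $\widetilde\sigma$, yields
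\[
\|\Psi-\Psi(\rho\,\cdot)\|_\sigma\leq C|\Psi-\Psi(\rho\,\cdot)|_\gamma\leq C\delta\,|\Psi'|_{\gamma+2}\leq C\delta\,\|\Psi\|_{\widetilde\sigma}\,.
\]
Since $\mu'\ell'=1$, we have $\delta^2\leq\ell(I_j)\int_{I_j}\mu'$. Combining these bounds,
\[
\mu(I_2)\leq C\left(\frac{\delta^2}{\ell(I_1)}+\frac{\delta^2}{\ell(I_3)}\right)\leq C\int_{I_1\cup I_3}\mu'(t)\,\diff t\,.
\]
Divide by $\delta$, integrate in $t_2$ against a nonnegative continuous function of compact support, and let $\delta\to0$. We get $\diff\mu\leq C\mu'\,\diff t$ locally. Hence $E$ is locally absolutely continuous. This holds for every regular measure, and in particular for $\widetilde\sigma$. So $\ell=1/\widetilde E$ is locally absolutely continuous too.

We have shown that $\diff\mu=-E'\,\diff t$ and $\diff\ell=-\diff t/E'$. System~\eqref{eq:system} now reads
\[
\partial_tF_t=s^2E'G_t\,,\qquad\partial_tG_t=-F_t/E'\,,
\]
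which is the announced equation.

\head{The initial value.} The numbers $F_t(iy)$ decrease as $t\downarrow0$, and $|F_t(s)|\leq F_t(i|s|)$. So $F_t$ converges locally uniformly to a function $F_0$ of type $0$. Suppose that $F_0\not\equiv1$. By~\eqref{eq:normal}, $|F_t''(0)|$ stays away from $0$, and by the limit of~\eqref{eq:firstroot}, $E(t)$ stays bounded. Thus $F_0\in L^2(\sigma)$. By Lemma~\ref{lem:sampling}, $F_0$ has polynomial growth and $|F_0|_\gamma<\infty$. Being even and of type $0$, it is a polynomial of degree at least $2$. This forces $\gamma<-5$. \qed

\section{Proof of Theorem~\ref{thm:clock}}

Write $b=b_N$, which tends to infinity because $\sigma$ has unbounded support. Under the change of variable $\lambda=4b^2\sin^2(\theta/2b)$, polynomials of degree at most $n$ in $\lambda$ are exactly the even trigonometric polynomials of degree at most $n$ in $\theta/b$.

\head{Upper bound.} Let $\varepsilon>0$ and $\Phi(s)=F_{t+\varepsilon}(s)\psi(\varepsilon s)$. This is a Schwartz function of type at most $t+2\varepsilon$, with $\Phi(0)=1$ and $\|\Phi\|_\sigma^2<E(t)$. By Poisson summation, $\sum_{k\in\Z}\Phi(\theta+2\pi kb)=Q_N(\lambda)$ for a polynomial $Q_N$ of degree at most $(t+2\varepsilon)b$. The functions $Q_N(s^2)$ converge to $\Phi(s)$ locally uniformly on $\R$. Since $\theta\geq s$, they decrease rapidly on $[0,2b]$, uniformly in $N$. Hence $\int(Q_N/Q_N(0))^2\,\diff\sigma_N\to\|\Phi\|_\sigma^2$, and $n_N(t)\leq(t+2\varepsilon)b$ for large $N$.

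\head{Lower bound.} Suppose that $n=n_N(t)\leq Tb$ along a subsequence. We must show that $t\leq T$. Let $\Phi_N(\theta)=P_n(4b^2\sin^2(\theta/2b))$. For $\Im z\geq0$, let
\[
h(z)=\Re\,(1-iz)^{19/20}\,.
\]
This function is positive and $1$-Lipschitz. On $\R$ it is even, increasing in $|\theta|$, and at least $c|\theta|^{19/20}$. Since $\Phi_N$ is even and $2\pi b$-periodic, $M_N=\sup_\R|\Phi_N|e^{-h}$ is attained at a point $\theta\in[0,\pi b]$.

The function $\Phi_N(z)\exp(iTz-(1-iz)^{19/20})$ is bounded and holomorphic in the upper half-plane. The maximum principle gives
\begin{equation}\label{eq:pl}
|\Phi_N(z)|\leq M_Ne^{h(z)+T\Im z}\,,\qquad\Im z\geq0\,.
\end{equation}
As $\Phi_N$ is real on $\R$, it follows that $|\Phi_N(z)|\leq|\Phi_N(\theta)|e^{(T+1)|z-\theta|}$ for all $z\in\C$.

Apply Assumption~\ref{as:holes} at $\theta$ with $K\geq5T+6$. Let $Q$ be the Lagrange interpolation polynomial of $\Phi_N$ at the $KR$ angles that it provides. The remainder formula, and Cauchy's estimate on disks of radius $2R$, give
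\[
|\Phi_N(\theta)-Q(\theta)|\leq2^{-KR}e^{3(T+1)R}|\Phi_N(\theta)|\leq\tfrac12|\Phi_N(\theta)|\,.
\]
Since $E_{N,n}\leq E(t)$, we have $\Phi_N^2\leq E(t)(2+\theta)^p$ at each interpolation point. Each Lagrange basis polynomial is at most $(R(2+\theta)^p)^{KR}$ in absolute value at $\theta$. Therefore
\[
|\Phi_N(\theta)|\leq2|Q(\theta)|\leq\exp\big(C(1+\theta)^{9/10}\log(2+\theta)\big)\leq Ce^{h(\theta)}\,,
\]
and $M_N$ is bounded. By~\eqref{eq:pl}, $P_n(-y^2)\leq\Phi_N(iy)\leq C\exp((1+y)^{19/20}+Ty)$ for $y>0$. By Theorem~\ref{thm:path}, $F_t(iy)$ satisfies the same bound. As $F_t$ has type $t$, we get $t\leq T$. This proves (1).

If $k_N/b\to t$, then $n_N(t-\varepsilon)\leq k_N\leq n_N(t+\varepsilon)$ for each small $\varepsilon$ and large $N$. So (2) follows from Theorem~\ref{thm:path} and the continuity of $E$.

\head{The coefficients.} Fix $I=[t_1,t_2]\subset(0,\infty)$, and let $S=\{n:n_N(t_1)<n\leq n_N(t_2)\}$. By (1), $|S|\sim b|I|$. Put $r_n=\sqrt{D_n/m_n}$ and $r_n'=\sqrt{D_n/m_{n-1}}$.

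In $L^2(\sigma_N)$, the functions $e_n=sP_n/\sqrt{D_n}$ are orthonormal, and so are the functions $f_n=(P_n-P_{n+1})/\sqrt{m_n}$. By~\eqref{eq:string}, $se_n=r_nf_n-r_n'f_{n-1}$. Pair $s\sum_{n\in S}(-1)^ne_n$ with $\sum_{n\in S\cup(S-1)}(-1)^nf_n$. Since $s\leq2b$, this gives
\[
\sum_{n\in S}(r_n+r_n')\leq2b\,(|S|+1)\,.
\]
Next, cut $I$ into intervals $I_j$. The Cauchy--Schwarz inequality, Theorem~\ref{thm:path} and~\eqref{eq:ell} give
\[
\limsup_N\sum_{n\in S}\left(\frac1{r_n}+\frac1{r_n'}\right)\leq2\sum_j\sqrt{\mu(I_j)\ell(I_j)}\,.
\]
As the mesh tends to $0$, the right side tends to $2\int_I\sqrt{\mu'\ell'}=2|I|$, by Appendix~\ref{ap:pde}. Hence the averages over $S$ of the nonnegative quantities $r_n/b+b/r_n-2$ and $r_n'/b+b/r_n'-2$ tend to $0$. Since $\eta_n=r_n^{-2}$ and $\beta_n=(r_n'/r_n)^2$, and since $I$ is arbitrary, this proves (3). \qed

\section{Proof of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:domain}}

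\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Fix a rational $\delta>0$. By~\eqref{eq:weyl}, the number of $j$ with $\sqrt{\lambda_j}\in(k\delta,(k+1)\delta]$ is equivalent to $dc_0\delta^dk^{d-1}$ as $k\to\infty$. Since $d\geq2$, the Chernoff bound and the Borel--Cantelli lemma show that, for all large $k$, the sum of the corresponding $g_j^2$ is within a factor $2$ of this number. Thus $\sigma$ is regular with exponent $d-1-2\alpha$. The bound $\lambda_{N,j}\geq cj^c$ gives the condition on the supports and, together with $\lambda_{N,j}\to\lambda_j$, the vague convergence. For large $q$, it also gives $\int s^{-q}\diff\sigma_N\leq C\sum_jj^{-2}g_j^2<\infty$.
\end{proof}

We turn to the operator~\eqref{eq:fd}. Note that $\|A_N\|\leq4b_N^2$ and $b_N\sim\bar bN$. Write $\|x\|_1^2=\langle x,(1+A_N)x\rangle$. The next three lemmas hold for large $N$ and for all values of the $U_e$ in $[0,1]$.

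\begin{lem}\label{lem:spectral}
We have $\lambda_{N,j}\to\lambda_j$ and $\lambda_{N,j}\geq cj^{2/d}$. Every subsequence has a further subsequence along which the $\varphi_{N,j}$ converge in $L^2(\R^d)$ to orthonormal eigenfunctions of $\mathcal A$.
\end{lem}

\begin{proof}
We recall the standard argument. A vector $x$ extends to the grid of a fixed large cube, with discrete $H^1$ norm at most $C\|x\|_1$. In the Dirichlet case, extend by zero. In the Neumann case, give a point $w\notin V_N$ near $\Omega$ the value of a cell of $V_N$ that contains its mirror image across $\partial\Omega$, and multiply by a smooth cutoff. Each cell is used a bounded number of times. Two points of $V_N$ at distance $O(1/N)$ are joined in $V_N$ by a path of bounded length, obtained by following a short generic curve in $\Omega$. This gives the bound.

The min--max principle, applied in the large cube, gives $1+\lambda_{N,j}\geq cj^{2/d}$. The extension also shows that a sequence with $\|x_N\|_1$ bounded is relatively compact in $L^2$. Any limit $f$ lies in $H^1(\Omega)$, or in $H^1_0(\Omega)$ in the Dirichlet case. By weak convergence of the difference quotients, $\int_\Omega a|\nabla f|^2\leq\liminf\langle x_N,A_Nx_N\rangle$ along the converging subsequence. Conversely, norms and energies converge for the restrictions to $V_N$ of smooth functions, taken with compact support in $\Omega$ in the Dirichlet case. These are dense in the form domain. The min--max principle now gives the convergence of eigenvalues and eigenvectors. In the Neumann case the graph is connected, so both kernels consist of the constants. Finally, $\lambda_{N,1}\to\lambda_1>0$ turns the first bound into $\lambda_{N,j}\geq cj^{2/d}$.
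\end{proof}

\begin{lem}[Low frequencies]\label{lem:low}
There is $\epsilon_0\in(0,1/3)$ such that every $\lambda_j\leq N^{3\epsilon_0}$ is within $N^{-1/4}$ of an eigenvalue of $A_N$.
\end{lem}

\begin{proof}
Let $\lambda=\lambda_j$ and $\varphi=\varphi_j$. Below, $\Lambda$ denotes quantities bounded by $C(1+\lambda)^C$. By elliptic regularity, $\varphi$ has an extension to $\R^d$ of $C^2$ norm at most $\Lambda$. Let $\phi$ be its restriction to $V_N$.

In the Neumann case, integrate $-\nabla\cdot(a\nabla\varphi)$ over the intersection of each cell with $\Omega$. The flux through $\partial\Omega$ vanishes. In the Dirichlet case, integrate over the whole cell. Call $N^{-d}f(v)$ the result, and call $N^{1-d}J_{vw}$ the flux of $a\nabla\varphi$ through the corresponding part of the face from $v$ to $w$. The divergence theorem and a summation by parts give, for every vector $x$,
\[
\langle f,x\rangle=N^{-d}\sum_{e=\{v,w\}}J_{vw}\,N(x(w)-x(v))\,.
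\]
The differences $f(v)-\lambda\phi(v)$ and $J_{vw}-a_eN(\phi(w)-\phi(v))$ are at most $\Lambda/N$ in absolute value, except at $O(N^{d-1})$ vertices and edges near $\partial\Omega$. There they are at most $\Lambda$; in the Dirichlet case this uses $\varphi=0$ on $\partial\Omega$. By the Cauchy--Schwarz inequality,
\[
|\langle(A_N-\lambda)\phi,x\rangle|\leq\Lambda N^{-1/2}\|x\|_1\,.
\]
Moreover $\|\phi\|^2\geq1-\Lambda/N\geq1/2$ if $\epsilon_0$ is small. So some eigenvalue $\lambda'$ of $A_N$ satisfies $|\lambda'-\lambda|\leq\Lambda N^{-1/2}(1+\lambda')^{1/2}$. For small $\epsilon_0$, this implies the claim.
\end{proof}

\begin{lem}[High frequencies]\label{lem:high}
Let $N^{\epsilon_0}\leq\theta\leq\pi b_N$ and $R=\lceil\theta^{9/10}\rceil$. At least $c\theta$ of the frequencies $\sqrt{\lambda_{N,j}}$, counted with multiplicity, have their angle in $[\theta-R,\theta]$.
\end{lem}

\begin{proof}
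The derivative of $\lambda$ with respect to the angle is at least $4/\pi$ times the distance from the angle to $\{0,\pi b_N\}$. So $[\theta-R,\theta]$ corresponds to an interval of eigenvalues of length at least $R^2/\pi$. Let $\lambda_0\leq\theta^2$ be its center.

Let $a_*=\max_ea_e$, and let $A_*$ be the operator on the whole grid with constant weights $a_*$. Its symbol $\mathfrak m(k)=4a_*N^2\sum_i\sin^2(k_i/2N)$ has range $[0,4b_N^2]$, and $|\nabla\mathfrak m(k)|\leq C|k|$. Choose $k_0$ with equal coordinates such that $\mathfrak m(k_0)=\lambda_0$ and $|k_0|\leq C\theta$.

Choose $\rho\asymp\theta^{-1/4}$ with $\rho N/2$ an integer. Take a cube in $\Omega$ of side $\rho$, at distance $O(\rho)$ from a maximum point of $a$ in $\overline\Omega$. On this cube, $|a_e-a_*|\leq C\rho$. Let $\chi$ be a cutoff supported well inside the cube and equal to $1$ on a cube of side $\rho/2$, with derivatives of order $j\leq2$ bounded by $C\rho^{-j}$. Let $X$ be the complex span of the vectors
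\[
v\mapsto\chi(v)e^{ik\cdot v}\,,\qquad k\in k_0+\frac{4\pi}\rho\Z^d\,,\quad|k-k_0|\leq\theta^{3/4}\,.
\]
These exponentials are orthogonal on every half-open cube of the grid of side $\rho/2$. Hence $\dim X\geq c\theta^{d/2}\geq c\theta$, and the norm of $x\in X$ is comparable to $\rho^{d/2}$ times the Euclidean norm of its coefficients. For the same reason, the first and second difference quotients of $x$ have norms at most $C\theta\|x\|$ and $C\theta^2\|x\|$.

The weights of consecutive parallel edges differ by $O(1/N)$, because $\kappa\geq1$. Therefore
\[
\|(A_N-A_*)x\|\leq C(\rho\theta^2+\theta)\|x\|\,,\qquad\|(A_*-\lambda_0)x\|\leq C(\theta^{7/4}+\theta/\rho)\|x\|\,.
\]
In the second bound, the first term comes from the variation of $\mathfrak m$ and the second from the commutator with $\chi$. Thus $\|(A_N-\lambda_0)x\|\leq C\theta^{7/4}\|x\|$ on $X$. By the min--max principle for $(A_N-\lambda_0)^2$, at least $\dim X$ eigenvalues lie within $C\theta^{7/4}=o(R^2)$ of $\lambda_0$.
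\end{proof}

The random perturbation is used only in the next lemma. It is an estimate in the style of \citet{minami1996}, and we follow the rank-one argument of \citet{combes2009}.

\begin{lem}[Separation]\label{lem:minami}
Almost surely, for large $N$, the eigenvalues of $A_N$ in $[1,\infty)$ are simple and at least $N^{-2d-2\kappa-4}$ apart.
\end{lem}

\begin{proof}
We have $A_N=\sum_ea_e\Pi_e$, where each $\Pi_e$ is positive semidefinite of rank one. Let $Z$ be the number of eigenvalues in an interval $I\subset[1,\infty)$. Choose a nondecreasing $C^1$ function $f$ with $f'\geq1$ on $I$ and total variation at most $2|I|$. Then
\[
Z\leq\Tr\big(A_Nf'(A_N)\big)=\sum_ea_eY_e\,,\qquad Y_e=\frac\partial{\partial a_e}\Tr f(A_N)\geq0\,.
\]
By interlacing, $\Tr f(A_N)$ varies by at most $2|I|$ when $a_e$ alone varies. So the average of $Y_e$ over $U_e$ is at most $2N^\kappa|I|$, and $\mathbb EZ\leq CN^{d+\kappa}|I|$.

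Let $Z_e$ be the value of $Z$ when $U_e$ is replaced by an independent copy. Interlacing gives $Z-1\leq Z_e$, so $Z(Z-1)\leq\sum_ea_eY_eZ_e$. As $Z_e$ does not depend on $U_e$ and has the law of $Z$,
\[
\mathbb E[Z(Z-1)]\leq\big(CN^{d+\kappa}|I|\big)^2\,.
\]
Cover $[1,CN^2]$ with $O(N^2/\delta)$ intervals of length $2\delta$, shifted by multiples of $\delta$. The probability that two eigenvalues in $[1,\infty)$ are within $\delta$ is then at most $CN^{2+2d+2\kappa}\delta$. This is summable for $\delta=N^{-2d-2\kappa-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
Assumption~\ref{as:conv} follows from Lemma~\ref{lem:spectral} and Proposition~\ref{prop:gauss}. The equation for $u$ is then Theorem~\ref{thm:pde}.

We check Assumption~\ref{as:holes}. By the Borel--Cantelli lemma, almost surely $\inf_jj^4g_j^2>0$. Since $j\leq C\lambda_{N,j}^{d/2}$, each frequency $s=\sqrt{\lambda_{N,j}}$ carries a mass at least $(2+s)^{-C}$, where $C$ is random but independent of $N$ and $j$. Fix $K$.

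If $\theta\geq N^{\epsilon_0}$, Lemma~\ref{lem:high} provides at least $c\theta\geq KR$ angles in $[\theta-R,\theta]$. By Lemma~\ref{lem:minami}, they are at least $N^{-2d-2\kappa-4}/(2b_N)$ apart. This exceeds $(2+\theta)^{-p}$ for a suitable $p$.

If $\theta<N^{\epsilon_0}$, let $\delta=1/(6K)$. By~\eqref{eq:weyl}, there is an integer $R$ such that every interval of length $\delta$ in $[R/2,\infty)$ contains some $\sqrt{\lambda_j}$. Cut $[\theta+R/2,\theta+R]$ into $KR$ intervals of length $3\delta$, and choose such a point in the middle third of each. By Lemma~\ref{lem:low}, each of these points is within $o(1)$ of a frequency $s$ of $A_N$, uniformly in $\theta$. The angle of $s$ is $s+O(s^3/N^2)=s+o(1)$. We obtain $KR$ angles in $[\theta,\theta+R]$ that are at least $\delta$ apart. Thus Assumption~\ref{as:holes} holds, and Theorem~\ref{thm:clock} applies almost surely.

If $\varepsilon<E(0^+)$, the number of iterations needed to reach the error $\varepsilon$ is $n_N(E^{-1}(\varepsilon))$, which is equivalent to $\bar bNE^{-1}(\varepsilon)$. Otherwise it is at most $n_N(t)$ for every $t>0$, so it is $o(N)$. This gives the second convergence.

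For the first, Theorem~\ref{thm:clock}(2) shows that the coordinates of $x_{N,\lfloor\bar bNt\rfloor}$ in the basis $(\varphi_{N,j})$ converge one by one to those of $u(t)$. Their $\ell^2$ norm converges to $\|u(t)\|$, so they converge in $\ell^2$. Now condition on the weights and take a subsequence as in Lemma~\ref{lem:spectral}. Along it, $x_{N,\lfloor\bar bNt\rfloor}$ converges almost surely in $L^2(\R^d)$ to the function $u(t)$ built from some orthonormal eigenbasis. By rotation invariance of the Gaussian law in each eigenspace, the law of $u(t)$ does not depend on this basis. The whole sequence therefore converges in law.
\end{proof}

\end{document}
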